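# Bayesian Efficiency under Hard Lifetime Adjustment Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2026) characterized when a Bayesian learner can meet a prescribed excess-loss profile at finite expected lifetime adjustment cost. We determine when that cost can be kept below a fixed budget. The only added assumption is that almost every pair of sampling laws has finite Kullback–Leibler divergence. Let $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$. A monotone charge $c$ and a sublogarithmic profile admit a hard budget exactly when they are attainable in expectation and $\sum_k\inf_{1/\tau_k\le x\le1}c(x)/x<\infty$. The linear charge therefore admits no hard budget, while $x[1+\log^*(1/x)]^{-\alpha}$ admits one exactly when $\alpha>1$. We also find the optimal budget at horizon $T$ and overrun probability $\delta$, to first order in general and up to an additive constant under a mild endpoint condition. For the linear charge it is $D\log^*\min\{T,1/\delta\}+O(1)$, where $D$ is the diameter of the support of the latent optimum. One horizon-independent policy with bounded total excess attains this for all $T$ and $\delta$, and allowing excess $T^{0.99}$ does not lower it. Deterministic checkpoint policies, which suffice in expectation, need a worst-case budget $\Omega(\log T)$ for sublogarithmic excess in the Bernoulli model.

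## 1. Introduction

How much must a Bayesian learner set aside in advance to be sure of paying for all its future revisions? A finite expected cost does not settle this. Misleading observations can send the learner to the wrong action repeatedly, and each return has to be paid for.

Take $p\sim\mathrm{Unif}[0,1]$, conditionally iid $Y_t\sim\mathrm{Bernoulli}(p)$ and squared loss. The predictive Bayes action is $B_n=(1+\sum_{t\le n}Y_t)/(n+2)$. Charge each revision its length, and let $V$ be the lifetime total. Nguyen (2026) constructs a policy whose total expected loss exceeds that of $(B_n)$ by a finite amount, and for which $V$ has every moment. Its revision times are deterministic.

We show that no policy of this accuracy makes $V$ bounded, and we identify the lightest possible tail. Let $\tau_k$ be a tower of $k$ twos. Some policy with bounded excess satisfies
$$\mathbb P(V>k+C)\le 1/\tau_k\qquad(k\ge1),$$
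and it moves at most $\log^*T+C$ before time $T$ on every data sequence. Conversely, every policy with cumulative excess $O(T^{1-a})$ for some $a>0$ satisfies
$$\mathbb P(V>k-C')> 1/\tau_k\qquad(k\ge1).$$

For a general charge, the relevant quantity is the price $\gamma_k$ of crossing the range of optimal actions in $\tau_k$ steps. Theorem 1 shows that a hard lifetime budget requires exactly one condition beyond feasibility in expectation, namely $\sum_k\gamma_k<\infty$. Theorem 2 shows that partial sums of this series give the optimal budgets at finite horizons and positive overrun probabilities.

The converse changes measure repeatedly between two distant groups of states. Each change forces another crossing and uses one level of the tower. The construction monitors a checkpoint policy, freezes it after an implausible move, and permits one recovery per level.

Section 3 evaluates the series and separates adaptive policies from deterministic checkpoints. Section 4 verifies the assumptions in Bernoulli and logistic models and shows what fails without them. One of its examples also answers a question of Nguyen on uniform integrability. Section 5 and the appendices contain the proofs.

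### 1.1 Related work

**Adjustment costs and movement budgets.** The closest work is Nguyen (2026), from which we take the model, the expected-cost criterion and the checkpoint schedule. Its guarantee on the cost distribution is finiteness of all moments. It does not consider hard budgets or lower bounds on tails.

Altschuler and Talwar (2018) distinguish expected switching costs, high-probability bounds and hard switching budgets for adversarial prediction with finitely many actions. Sherman and Koren (2021) study switching budgets for convex losses. For strongly convex adversarial losses, Wang et al. (2021) obtain logarithmic regret with a movement budget of order $\log T$, and their bound for regret $T^{1-a}$ uses a budget of the same order. Patel (2026) finds a movement threshold for dynamic regret. Those results concern a given horizon and a hindsight comparator. Here the observations are stochastic, the comparator is the Bayes action, and the charge is an arbitrary monotone function.

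**Reversals of opinion.** Upcrossing inequalities give exponential tails for the number of large swings of a posterior probability; see Leike and Hutter (2014) and the work of Dubins and Davis discussed there. They concern a given martingale, whereas we optimize over all policies of prescribed accuracy. Forcing a convergent method to retract by successively changing the underlying state is an established idea in formal learning theory (Kelly and Mayo-Wilson, 2010). Our converse makes it quantitative through change of measure in the style of Lai and Robbins (1985).

**Iterated logarithms and confidence amplification.** Tower-spaced schedules are known in batched learning. Agarwal et al. (2017) obtain a $\log^*$ round complexity for identifying biased coins, and Jin et al. (2021) obtain iterated-logarithm factors for anytime batched bandits. As in that literature, an exponentially rare error can be given an exponentially longer stage. Our concentration lemma uses the block-selection device of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). To our knowledge, the tower series and the matching budget bounds are new.

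## 2. Model and main characterization

**Notation.** Put $\tau_0=1$, $\tau_{k+1}=2^{\tau_k}$ and $\log^*x=\min\{k\ge0:\tau_k\ge x\}$. We use the conventions $\log^*\infty=\infty$ and $1/0=\infty$. Note that $\tau_k\ge2^k$. Norms are Euclidean, and $x\wedge y=\min\{x,y\}$.

### 2.1 Decisions, excess and budgets

The experiment is that of Nguyen (2026). A state $\theta$ has prior $\pi$, and $Z_1,Z_2,\ldots$ are iid from $P_\theta$ given $\theta$. Both spaces are standard Borel. Actions lie in a compact convex set $K\subset\mathbb R^d$ with nonempty interior and diameter at most one. Let $\mathcal G_n=\sigma(Z_1,\ldots,Z_n)$, and let $\Pi_n$ be the posterior. For a loss $f_z(w)$, put
$$R_\theta(w)=\int f_z(w)P_\theta(dz),\qquad r_n(w)=\int R_u(w)\Pi_n(du).$$
Their minimizers over $K$ are the latent optimum $b_\theta$ and the Bayes action $B_n$.

A policy $A=(A_n)_{n\ge0}$ is a $K$-valued process adapted to $\mathcal F_n=\mathcal G_n\vee\sigma(\Xi)$, where $\Xi$ is an independent private seed. We write $\mathbb P$ for the joint law and $\mathbb P_\theta$ for the law given $\theta$. A *checkpoint policy* fixes an infinite deterministic set of counts containing $0$. It issues the Bayes action at those counts and retains it in between.

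Let $\mathcal C$ be the class of nondecreasing $c:[0,1]\to[0,\infty)$ with $c(0)=0$. Let $\mathcal H$ be the class of nondecreasing $G:\mathbb N\to[1,\infty)$ with $G(J)=o(J)$. For $T\in\mathbb N\cup\{\infty\}$, the excess and the charge are
$$\mathcal E_T(A)=\sum_{0\le n<T}\mathbb E[r_n(A_n)-r_n(B_n)],\qquad V_{c,T}(A)=\sum_{1\le n<T}c(\|A_n-A_{n-1}\|).$$
The *budget* of $A$ at overrun probability $\delta\in[0,1)$ is
$$Q_T(A;\delta)=\inf\{v\ge0:\mathbb P(V_{c,T}(A)>v)\le\delta\}.$$
A pair $(c,G)$ *admits a hard budget* if some policy has $\mathcal E_{2^J}(A)=O(G(J))$ and $Q_\infty(A;0)<\infty$.

### 2.2 Statistical assumptions

The first three assumptions are Nguyen's.

**Assumption 1 (Curvature).** The loss is jointly measurable and has an integrable envelope on $K$. On a set $\Theta_0$ of prior probability one, $R_\theta$ extends to a $C^1$ function near $K$. On $K$ it is $\mu$-strongly convex with $L$-Lipschitz gradient.

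**Assumption 2 (Gradient witness and boundary).** A jointly measurable field $\xi_z(w)$ satisfies $\int\xi_z(w)P_\theta(dz)=\nabla R_\theta(w)$ on $\Theta_0\times K$. Over that set, its second moments are bounded and its squared norms are uniformly integrable (UI2). Either $b_\theta$ is almost surely interior, or $\nabla R_\theta(b_\theta)=0$ and $\nabla r_n(B_n)=0$ almost surely for all $n$.

**Assumption 3 (Action information).** For some $v_0>0$ and all large $n$, $\mathbb E\|b_\theta-\mathbb E[b_\theta\mid\mathcal G_n]\|^2\ge v_0/n$.

**Assumption 4 (Finite divergence).** $\mathrm{KL}(P_\theta\|P_u)<\infty$ for $\pi\otimes\pi$-almost every $(\theta,u)$.

Let $D$ be the diameter of the support of the law of $b_\theta$, and let $K_\pi$ be the convex hull of that support. Assumption 3 gives $D>0$. Fix support points $x^+,x^-$ at distance $D$. Put $x_k=x^+$ for even $k$ and $x_k=x^-$ for odd $k$.

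The following endpoint condition is used only to sharpen a multiplicative error to an additive one.

**Condition (R).** For all large $k$ there are measurable sets $U_k$ with $\pi(U_k)\ge1/\tau_{k-1}$ such that
$$\|b_\theta-x_k\|\le2^{-k},\qquad \mathrm{KL}(P_\theta\|P_u)\le\tau_{k-1}\qquad(\theta\in U_k,\ u\in U_{k+1}).$$

### 2.3 The expected-cost criterion

Nguyen's allocation value is
$$\mathcal P(c,G)=\inf\Big\{\sum_{i\ge1}\frac{c(2^{-i})}{a_i}:\ a_i\ge0,\ \sum_{i\le m}a_i\le G(m)\text{ for all }m\Big\},$$
with $0/0=0$. We use four results from Nguyen (2026), valid under Assumptions 1–3 for $(c,G)\in\mathcal C\times\mathcal H$. Put $\kappa=\mu/2$.

**(N1)** (Section 2 and Appendix A.1.) We have $\mathbb E R_\theta(A_n)=\mathbb E r_n(A_n)$ and $r_n(w)-r_n(B_n)\ge\kappa\|w-B_n\|^2$.

**(N2)** (Lemma 9.) There are a constant $C_0$ and $K$-valued, $\mathcal G_n$-measurable estimators $\widehat b_n$ such that, for $n\ge1$ and almost every $\theta$,
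$$\mathbb E_\theta\|\widehat b_n-b_\theta\|^2\le C_0/n,\qquad g_n:=\mathbb E[R_\theta(B_n)-R_\theta(b_\theta)]\le C_0/n.$$

**(N3)** (Theorem 1 and Corollary 2.) Some policy has $\mathcal E_{2^J}=O(G(J))$ and $\mathbb EV_{c,\infty}<\infty$ if and only if $\mathcal P(c,G)<\infty$. For $G\equiv1$ this is equivalent to $\int_0^1\sqrt{c(x)}\,dx/x<\infty$.

**(N4)** (Section 5.3.) Suppose $\mathcal P(c,G)<\infty$. Then $\sum_ic(2^{-i})<\infty$, and a checkpoint policy $\bar A$ has $\mathcal E_{2^J}(\bar A)=O(G(J))$. Its checkpoint set $\mathcal T$ contains every $2^j$ with $j\ge4$, and
$$\sum_{j\ge4}|\mathcal T\cap(2^j,2^{j+1}]|\,c(2^{-j/4})<\infty.$$
In particular, $\sum_{n\in\mathcal T\setminus\{0\}}c(n^{-1/4})<\infty$.

Both boundary alternatives give $\nabla R_\theta(b_\theta)=0$. Hence
$$\kappa\|w-b_\theta\|^2\le R_\theta(w)-R_\theta(b_\theta)\le\tfrac L2\|w-b_\theta\|^2.\tag{1}$$
Since $r_n(B_n)\ge\int R_u(b_u)\Pi_n(du)$, it follows that
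$$r_n(w)-r_n(B_n)\le\frac L2\int\|w-b_u\|^2\,\Pi_n(du)\le\frac L2.\tag{2}$$

### 2.4 Crossing prices and characterization

The price of travelling distance $x\le1$ in $n$ steps is
$$\Gamma(n,x)=\inf\Big\{\sum_{i=1}^nc(h_i):\ h_i\in[0,1],\ \sum_{i=1}^nh_i\ge x\Big\}.$$
Define
$$\gamma_k=\Gamma(\tau_k,D),\qquad \lambda_k=\inf_{1/\tau_k\le x\le1}\frac{c(x)}x.$$
Both sequences are nonincreasing and bounded by $c(1)$.

**Theorem 1 (Hard-budget characterization).** *Under Assumptions 1–4, the following are equivalent for $(c,G)\in\mathcal C\times\mathcal H$.*

*(i) The pair $(c,G)$ admits a hard budget, with private randomization allowed.*

*(ii) $\mathcal P(c,G)<\infty$ and $\sum_k\gamma_k<\infty$.*

*(iii) $\mathcal P(c,G)<\infty$ and $\sum_k\lambda_k<\infty$.*

*(iv) A nonrandomized policy has $\mathcal E_{2^J}(A)=O(G(J))$, and one constant bounds its lifetime charge on every data sequence.*

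Condition (iii) involves neither the prior nor the sampling model.

For the quantitative statement, let $M\ge1$ be an excess allowance and put
$$W(T,\delta,M)=\sum_{\log^*M<k\le\log^*(T\wedge\delta^{-1})}\gamma_k.$$

**Theorem 2 (Optimal budgets).** *Suppose Assumptions 1–4 hold, $(c,G)\in\mathcal C\times\mathcal H$ and $\mathcal P(c,G)<\infty$. The constants $C$ below do not depend on $T\in\mathbb N\cup\{\infty\}$, $\delta\in[0,1)$, $M\ge1$ or the policy.*

*(a) For each $M$, one nonrandomized policy satisfies*
$$\mathcal E_{2^J}(A)\le M+CG(J),\qquad Q_T(A;\delta)\le W(T,\delta,M)+C$$
*for all $J$, $T$ and $\delta$. The bound for $\delta=0$ holds on every data sequence.*

*(b) Fix $a,\eta\in(0,1)$. Every policy with $\mathcal E_t(A)\le Mt^{1-a}$ for all finite $t\le T$ satisfies*
$$Q_T(A;\delta)\ge(1-\eta)W(T,\delta,M)-C,$$
*where $C$ may depend on $a$ and $\eta$. Under (R), this also holds with $\eta=0$.*

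The policy in (b) may be designed for the particular $T$ and $\delta$. The policy in (a) knows neither.

**Why a tower appears.** Informally, the first $n$ observations point to the wrong end of the action range with probability about $e^{-n}$. The learner can afford to leave such an error uncorrected until a time exponential in $n$, but not much longer. By then the observations may have misled it again. Successive crossings are thus separated by one exponentiation of time.

**The two conditions are independent.** The linear charge has $\mathcal P(c,1)<\infty$ and $\lambda_k=1$. In the other direction, let $c=k^{-2}/\tau_k$ on $(1/\tau_{k+2},1/\tau_k]$ for even $k\ge2$, and let $c=1$ on $(1/4,1]$. Then $\lambda_{k+1}\le\lambda_k\le k^{-2}$ for these $k$, so the tower series converges. However,
$$\sum_ic(2^{-i})\ge\sup_{k\ge2\text{ even}}\frac{\tau_{k+1}-\tau_{k-1}}{k^2\tau_k}=\infty.$$
By (N4), $\mathcal P(c,G)=\infty$ for every $G\in\mathcal H$.

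## 3. Budget thresholds and the value of adaptive timing

Assumptions 1–4 remain in force. The proofs are in Appendix C.

### 3.1 Explicit charges

Call $c$ *star-shaped* if $c(x)/x$ is nondecreasing. Every convex charge is star-shaped.

**Corollary 3 (Evaluation of the series).**

*(a) If $c\not\equiv0$ is subadditive, no profile in $\mathcal H$ admits a hard budget, and*
$$W(T,\delta,M)=c(D)\,\big[\log^*(T\wedge\delta^{-1})-\log^*M\big]_+.$$

*(b) If $c$ is star-shaped, then for every $G\in\mathcal H$ the pair $(c,G)$ admits a hard budget exactly when*
$$\sum_k\tau_k\,c(1/\tau_k)<\infty.$$
*Replacing $\gamma_k$ by $D\tau_kc(1/\tau_k)$ changes $W$ by a bounded amount.*

For example, let $c(x)=x[1+\log^*(1/x)]^{-\alpha}$. The optimal worst-case budget grows as $D(\log^*T)^{1-\alpha}/(1-\alpha)$ for $0<\alpha<1$ and as $D\log\log^*T$ for $\alpha=1$. It is bounded for $\alpha>1$.

### 3.2 Trading excess for budget

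**Corollary 4 (Excess–budget tradeoff).** *Assume (R) and $\mathcal P(c,1)<\infty$. There is $M_0$ such that, uniformly over $T\le\infty$, $\delta\in[0,1)$ and $M\ge M_0$,*
$$\inf\{Q_T(A;\delta):\mathcal E_T(A)\le M\}=W(T,\delta,M)+O(1).$$

Consider the linear charge. A learner who knows $T$ can achieve excess $\log\log T$ on a worst-case budget that is bounded in $T$. A learner who must maintain excess $O(T^{0.99})$ at all horizons needs $D\log^*T-O(1)$.

### 3.3 Deterministic checkpoints

By (N3) and Nguyen's construction, checkpoint policies attain every pair that is feasible in expectation. The corresponding statement for hard budgets is false.

**Proposition 5 (Checkpoint budgets).** *Consider the Bernoulli model of Section 1.*

*(a) For the linear charge, every checkpoint policy with $\mathcal E_T(A)=o(\log T)$ has*
$$Q_T(A;0)=\Omega(\log T),\qquad Q_\infty(A;\delta)=\Omega(\log\log(1/\delta)).$$

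*(b) For star-shaped $c$, some checkpoint policy with $\mathcal E_T(A)=o(\log T)$ has $Q_\infty(A;0)<\infty$ if and only if $\int_0^1c(x)x^{-2}\,dx<\infty$.*

Table 1 compares the three criteria.

**Table 1.** Values of $\alpha>0$ permitting bounded total excess in the Bernoulli model.

| Charge $c(x)$ | Finite expected cost | Hard budget | Hard budget with checkpoints |
|---|---|---|---|
| $[\log(e/x)]^{-\alpha}$ | $\alpha>2$ | none | none |
| $x^\alpha$ | all | $\alpha>1$ | $\alpha>1$ |
| $x[\log(e/x)]^{-\alpha}$ | all | all | $\alpha>1$ |
| $x[1+\log^*(1/x)]^{-\alpha}$ | all | $\alpha>1$ | none |

## 4. Verification of assumptions and model examples

Nguyen (2026, Section 4) verifies Assumptions 1–3 for the Bernoulli and logistic models. It remains to check Assumption 4 and (R).

### 4.1 Bernoulli prediction

Here $b_p=p$, $D=1$ and $x_k\in\{0,1\}$. Divergences between interior parameters are finite. Let $U_k=\{p:2^{-k-1}\le|p-x_k|\le2^{-k}\}$. This set has prior mass $2^{-k-1}$, and the divergence on $U_k\times U_{k+1}$ is at most $(k+2)\log2$. Thus (R) holds. Theorem 2 with $\gamma_k=1$ gives the claims in Section 1.

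### 4.2 Logistic decisions

Let $Y\mid X,\theta$ be Bernoulli with log-odds $X^\top\theta$, where $X$ has a fixed law with finite, nonsingular second-moment matrix. The log-likelihood is $1$-Lipschitz in the log-odds, so
$$\mathrm{KL}(P_\theta\|P_u)\le\|\theta-u\|\,\mathbb E\|X\|.$$
Assumption 4 therefore holds in both of Nguyen's logistic models, including the fixed-ridge model with an unbounded prior.

In the unregularized model, $\theta$ ranges over a convex body and $b_\theta$ is a rescaling of $\theta$. Suppose the prior has a density bounded below on that body. Convexity gives $\pi\{\|b_\theta-x_k\|\le2^{-k}\}\gtrsim2^{-kd}$, and the divergences are bounded. Hence (R) holds.

### 4.3 Experiments that exclude states

Both conditions in Theorem 1(iii) can cease to be necessary when observations rule out states with certainty.

**Proposition 6 (Role of the assumptions).**

*(a) In some model satisfying Assumptions 1–3, the linear charge and $G\equiv1$ admit a hard budget.*

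*(b) Some model satisfies Assumptions 1–3 except for UI2, has bounded witness second moments, and obeys $V_{c,\infty}(B)\le\sum_{i\ge0}c(2^{-i})$ almost surely for every $c\in\mathcal C$.*

Part (a) shows that Assumption 4 cannot be omitted. In part (b), take $c(x)=[\log(e/x)]^{-3/2}$. The Bayes policy has zero excess and bounded cost, although $\mathcal P(c,1)=\infty$. Bounded second moments therefore cannot replace UI2 in (N3), which answers a question in Nguyen (2026, Section 6). Appendix D constructs both models.

## 5. Proof of the characterization

We prove Theorem 2 and then deduce Theorem 1. Appendices A and B supply two auxiliary lemmas.

### 5.1 Accuracy forces repeated crossings

A *chain with radii* $\rho_k\ge2^{-k}$ is a sequence of probability measures $\pi_k$, defined for all large $k$, with three properties:

- **(C1)** $\pi_k\le\tau_{k-1}\pi$.
- **(C2)** $\|b_\theta-x_k\|\le\rho_k$ for $\pi_k$-almost every $\theta$.
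- **(C3)** Some coupling of $\theta\sim\pi_k$ and $u\sim\pi_{k+1}$ has $\mathrm{KL}(P_\theta\|P_u)\le\tau_{k-1}$ almost surely.

Under (R), the measures $\pi(\cdot\mid U_k)$ form a chain with radii $2^{-k}$.

Assumption 4 alone gives a chain with any constant radius $\rho>0$. Indeed, both sets $\{\|b_\theta-x^\pm\|\le\rho\}$ have positive prior mass. Let $\Delta_h$ consist of the pairs in their product whose divergences in both directions are at most $h$. For some finite $h$, we have $(\pi\otimes\pi)(\Delta_h)\ge1/h$. The two marginals of $(\pi\otimes\pi)(\cdot\mid\Delta_h)$ are at most $h\pi$. Using them alternately gives a chain once $\tau_{k-1}\ge h$ and $2^{-k}\le\rho$.

**Proposition 7 (Forced alternation).** *Fix a chain and $a\in(0,1)$. There is $k_*$ with the following property. Suppose $k_*\le k_0\le m$, $1\le M\le\tau_{k_0-1}$, and $\mathcal E_t(A)\le Mt^{1-a}$ for all $t\le\tau_m$. Then there are deterministic counts $t_{k_0}<\cdots<t_m$ with $t_k<\tau_k^{1/4}$ such that*
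$$\mathbb P\big\{\|A_{t_k}-x_k\|\le2\rho_k\text{ for all }k_0\le k\le m\big\}>1/\tau_m.$$

*Proof.* Every requirement below that $k$ be large depends only on the model, the chain and $a$. We take $k_*$ to meet all of them.

*Accurate counts.* By (1), (N1) and (N2), for $t\le\tau_m$,
$$\sum_{n<t}\mathbb E\|A_n-b_\theta\|^2\le\kappa^{-1}\Big(\mathcal E_t(A)+\sum_{n<t}g_n\Big)\le C_aMt^{1-a}.$$
Put $N_k=\lceil\tau_k^{1/5}\rceil$. For large $k$, we have $2N_k\le\min\{N_{k+1},\tau_k^{1/4}\}$. Choose $t_k$ to minimize $\mathbb E\|A_n-b_\theta\|^2$ over $N_k\le n<2N_k$. Since $M\le\tau_{k-1}$,
$$\mathbb E\|A_{t_k}-b_\theta\|^2\le2C_a\tau_{k-1}\tau_k^{-a/5}.$$

Define
$$\mathbb P_k=\int\mathbb P_\theta\,\pi_k(d\theta),\qquad O_k=\{\|A_{t_k}-x_k\|\le2\rho_k\},\qquad\beta_k=\tau_k^{-a/6}.$$
Properties (C1) and (C2) and Markov's inequality give
$$\mathbb P_k(O_k^c)\le\tau_{k-1}\rho_k^{-2}\,\mathbb E\|A_{t_k}-b_\theta\|^2\le2C_a4^k\tau_{k-1}^2\tau_k^{-a/5}\le\beta_k.\tag{3}$$
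The last inequality holds for large $k$ because $2^{k-1}\le\tau_{k-1}=\log_2\tau_k$.

*Change of measure.* Put $\Omega_k=O_{k_0}\cap\cdots\cap O_k\in\mathcal F_{t_k}$. We prove by induction that
$$\mathbb P_k(\Omega_k)\ge\beta_k\qquad(k_0\le k\le m).\tag{4}$$
At $k=k_0$ this follows from (3) and $\beta_{k_0}\le1/2$.

Suppose (4) holds at some $k<m$. The seed has the same law under every state. Joint convexity of relative entropy and (C3) therefore bound the divergence of $\mathbb P_k$ from $\mathbb P_{k+1}$ on $\mathcal F_{t_k}$ by $t_k\tau_{k-1}$. Data processing through the indicator of $\Omega_k$ gives
$$t_k\tau_{k-1}\ge\mathbb P_k(\Omega_k)\log\frac1{\mathbb P_{k+1}(\Omega_k)}-\log2.$$
Since $1/4+1/6<1/2$, for large $k$ we obtain
$$\mathbb P_{k+1}(\Omega_k)\ge\exp\big\{-(\tau_k^{1/4}\tau_{k-1}+1)\tau_k^{1/6}\big\}\ge e^{-\sqrt{\tau_k}}\ge2\cdot2^{-a\tau_k/6}=2\beta_{k+1}.$$
Subtracting (3) at index $k+1$ proves (4) at $k+1$.

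Finally, (C1) gives $\mathbb P(\Omega_m)\ge\beta_m/\tau_{m-1}>1/\tau_m$. ∎

### 5.2 Necessity: from crossings to a budget bound

We prove Theorem 2(b). By (N4), $\sum_ic(2^{-i})<\infty$, so $c(0+)=0$.

Fix a chain, to be specified below, and enlarge its threshold $k_*\ge3$ as needed. Put $k_0=\max\{k_*,1+\log^*M\}$. Take any integer $m$ with
$$k_0<m<\log^*(T\wedge\delta^{-1}).$$
Then $\tau_m<T$ and $1/\tau_m>\delta$, and Proposition 7 applies.

On the event of that proposition, the action travels at least $D-2\rho_{k-1}-2\rho_k$ between counts $t_{k-1}$ and $t_k$. It uses at most $\tau_k/2$ steps to do so. These intervals have disjoint edges, and the event has probability greater than $\delta$. Hence
$$Q_T(A;\delta)\ge\sum_{k=k_0+1}^m\Gamma\big(\tau_k/2,\ D-2\rho_{k-1}-2\rho_k\big).\tag{5}$$

For $\eta>0$, use the chain of constant radius $\varepsilon/4$, with $\varepsilon$ from Lemma 8(c). Each summand in (5) is then at least $(1-\eta)\gamma_k$.

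Under (R), use the radii $2^{-k}$. By Lemma 8(b), each summand is at least $\gamma_k-c(2^{3-k})$. The subtracted terms have a finite sum.

Take $m$ as large as possible, or let $m\to\infty$ if $T\wedge\delta^{-1}=\infty$. At most $k_*+1$ indices of $W(T,\delta,M)$ are missing from (5), and each contributes at most $c(1)$. If no such $m$ exists, $W$ itself has at most $k_*+1$ terms. This proves Theorem 2(b).

### 5.3 Sufficiency: one recovery per stage

Let $\bar A$ and $\mathcal T$ be given by (N4). Lemma 9 provides $N_0$ such that
$$\mathbb P\big\{\|B_n-b_\theta\|>\tfrac14n^{-1/4}\text{ for some }n\ge N\big\}\le e^{-N^{1/4}}\qquad(N\ge N_0).\tag{6}$$

**Stages and alarms.** Put $s_k=\tau_k^8$, which belongs to $\mathcal T$ for $k\ge1$. Fix $k_1\ge2$ such that $s_k\ge N_0$ and $Ls_k\le\tau_{k+1}$ for all $k\ge k_1$. Set
$$k_0=\max\{k_1,\log^*M-2\}.$$
For $k\ge k_0$, *stage* $k$ consists of the counts $s_k<n\le s_{k+1}$. Its *anchor* $y_k$ is the Euclidean projection of $B_{s_k}$ onto $K_\pi$. An *alarm* occurs at a count $n$ of stage $k$ if
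$$\|\bar A_n-\bar A_{n-1}\|>n^{-1/4}\qquad\text{or}\qquad\|\bar A_n-y_k\|>\tau_k^{-2}.$$
Let $F_k$ be the event that stage $k$ contains an alarm. We claim that
$$\mathbb P\Big(\bigcup_{k\ge m}F_k\Big)\le e^{-\tau_m^2}\qquad(m\ge k_0).\tag{7}$$

To see this, work outside the event in (6) with $N=s_m$, and let $n$ belong to stage $k\ge m$. Every power of two from $16$ onward is a checkpoint. Thus $\bar A_{n-1}$ and $\bar A_n$ are Bayes actions from counts at least $\max\{s_k,n/2\}$. Their distance is at most $\frac12(n/2)^{-1/4}<n^{-1/4}$. Also $b_\theta\in K_\pi$ almost surely, so nonexpansiveness of projection gives
$$\|\bar A_n-y_k\|\le\|\bar A_n-b_\theta\|+\|B_{s_k}-b_\theta\|\le\tfrac12\tau_k^{-2}.$$
No alarm occurs, which proves (7).

**Policy.** Hold a fixed point of $K_\pi$ through count $s_{k_0}$. Call stage $k$ a *recovery stage* if $k=k_0$, or if $k>k_0$ and $F_{k-1}$ occurred. Each stage proceeds as follows.

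1. In a recovery stage, use the first count to project the current action onto $K_\pi$. Use the next $\tau_k$ counts to travel along the segment to $y_k$. Alarms do not interrupt this trip. In other stages, skip this step.
2. At every remaining count $n$ of the stage, issue $\bar A_n$ if no alarm has occurred in $(s_k,n]$. Otherwise retain $A_{n-1}$.

For the trip, fix in advance $\tau_k$ step lengths with sum at least $D$ and total charge at most $\gamma_k+2^{-k}$. Truncate them on arrival at $y_k$. The trip is completed because $K_\pi$ has diameter $D$, and it ends before count $2s_k<s_{k+1}$. The policy is adapted and uses no randomization.

**Charge on every path.** On $F_k^c$, stage $k$ ends with $A_{s_{k+1}}=\bar A_{s_{k+1}}$, within $\tau_k^{-2}$ of $K_\pi$. In general the final action of stage $k$ is one of the following:

- an action copied from $\bar A$ in that stage before any alarm;
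- the anchor $y_k$;
- the final action of stage $k-1$, when that stage had no alarm.

Consequently $\operatorname{dist}(A_{s_k},K_\pi)\le\tau_{k-2}^{-2}$ for every $k\ge k_0$.

There are four kinds of movement:

| Movement | When it can occur | Charge at most |
|---|---|---|
| Copied jump from $\bar A_{n-1}$ to $\bar A_n$ | at $n\in\mathcal T$ | $c(n^{-1/4})$ |
| Projection onto $K_\pi$ | once per recovery stage | $c(\tau_{k-2}^{-2})$ |
| Trip to $y_k$ | once per recovery stage | $\gamma_k+2^{-k}$ |
| Jump from $y_k$ to $\bar A_n$ | once per recovery stage | $c(\tau_k^{-2})$ |

By (N4) and $\tau_k\ge2^k$, the bounds in the first, second and fourth rows have finite sums over all $n$ and $k$. Stage $k$ affects $V_{c,T}$ only if $s_k<T$, which implies $k\le\log^*T$. On every data sequence, therefore,
$$V_{c,T}(A)\le C+\sum_{k_0<k\le\log^*T}\gamma_k\mathbf 1_{F_{k-1}},\tag{8}$$
with $C$ independent of $M$ and $T$.

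At most two indices in (8) satisfy $k\le\log^*M$. This gives the budget bound for $\delta=0$. For $\delta>0$, put $m=\max\{k_0,\log^*(1/\delta)\}$. By (7), all terms of (8) with $k>m$ vanish outside an event of probability at most $e^{-\tau_m^2}\le1/\tau_m\le\delta$. Thus $Q_T(A;\delta)\le W(T,\delta,M)+C$.

**Excess.** The actions $A_n$ and $\bar A_n$ can differ only if $n<2s_{k_0}$, or if $F_k$ occurs and $s_k<n<2s_{k+1}$ for some $k\ge k_0$. By (2) and (7),
$$\mathcal E_T(A)\le\mathcal E_T(\bar A)+Ls_{k_0}+L\sum_{k\ge k_1}2^{8\tau_k}e^{-\tau_k^2}.$$
The series converges. If $k_0=k_1$, the term $Ls_{k_0}$ is a fixed constant. Otherwise $Ls_{k_0}\le\tau_{k_0+1}<M$. Since $G\ge1$, this proves Theorem 2(a).

**Proof of Theorem 1.** Suppose (i) holds. A bounded charge has finite expectation, so (N3) gives $\mathcal P(c,G)<\infty$. Since $G(J)=o(J)$, the policy satisfies $\mathcal E_t(A)\le M\sqrt t$ for some $M$ and all $t$. Theorem 2(b), with $T=\infty$, $\delta=0$ and $\eta=1/2$, gives $\sum_k\gamma_k<\infty$. This is (ii).

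Theorem 2(a) with $M=1$ gives (ii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is immediate. Lemma 8(a) gives (ii)$\Leftrightarrow$(iii). ∎

## 6. Discussion and limitations

The two conditions for a hard budget price different events. The allocation program pays for the typical fluctuations of the Bayes action. The tower series pays for rare histories that mislead the learner repeatedly, and it does not depend on the excess profile. Private randomization helps with neither, while adaptive timing can lower the second cost from order $\log T$ to order $\log^*T$.

Excess is measured in expectation throughout. On rare histories the constructed policy holds a poor action for a long time, so a pathwise excess requirement would be a different problem. The additive constants are not optimized, and they matter at practical horizons because $\log^*$ grows so slowly. Without (R), the bounds match only to first order. The converse does not cover excess rates between $T^{1-a}$ and $T$, such as $T/\log T$.

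## Appendix A. Estimates for crossing prices

**Lemma 8 (Stability of crossing prices).** *Let $c\in\mathcal C$ and $k\ge1$.*

*(a) $(D-\tau_k/\tau_{k+1})\lambda_{k+1}\le\gamma_k\le2\lambda_k$.*

*(b) $\Gamma(\tau_k/2,D-\varepsilon)\ge\gamma_k-c(\varepsilon)$ for $0\le\varepsilon\le1$.*

*(c) If $c(0+)=0$ and $\eta\in(0,1)$, there is $\varepsilon>0$ such that $\Gamma(\tau_k/2,D-\varepsilon)\ge(1-\eta)\gamma_k$ for all large $k$.*

*Proof.* (a) Among $\tau_k$ steps, those shorter than $1/\tau_{k+1}$ cover distance at most $\tau_k/\tau_{k+1}$. The others cost at least $\lambda_{k+1}$ per unit length. This gives the lower bound. For $x\in[1/\tau_k,1]$, taking $\lceil D/x\rceil\le\min\{\tau_k,2/x\}$ steps of length $x$ gives the upper bound.

(b) Append one step of length $\varepsilon$.

(c) Let $\gamma_\infty=\lim_k\gamma_k$. If $\gamma_\infty>0$, choose $\varepsilon$ with $c(\varepsilon)\le\eta\gamma_\infty$ and use (b).

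Suppose $\gamma_\infty=0$. Choose $\varepsilon>0$ with $D/(2\varepsilon)-1\ge1/\eta$. If $c(\varepsilon)=0$, then $\gamma_k=0$ for large $k$ and the claim is trivial. Otherwise take $k$ large enough that $\gamma_k<c(\varepsilon)$.

Consider $\tau_k/2$ steps of total length at least $D-\varepsilon$ and total charge $v$. We may assume $v\le\gamma_k$, so every step is shorter than $\varepsilon$. Greedily form disjoint groups of steps, each of total length in $[\varepsilon,2\varepsilon)$, leaving a remainder shorter than $\varepsilon$. There are at least $D/(2\varepsilon)-1\ge1/\eta$ groups, so one has charge at most $\eta v$. Appending a copy of that group covers distance $D$ in at most $\tau_k$ steps. Thus $\gamma_k\le(1+\eta)v$, which implies the claim. ∎

## Appendix B. Concentration of the Bayes action

**Lemma 9.** *Under Assumptions 1–3, inequality (6) holds for some $N_0$.*

*Proof.* Let $n$ be large, and put $m=\lceil n^{1/3}\rceil$, $\ell=\lfloor n/m\rfloor$ and $\rho=2\sqrt{C_0/\ell}$. Then $\rho\asymp n^{-1/3}$.

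Apply the estimator in (N2) to $m$ disjoint blocks of length $\ell$. Given $\theta$, the estimates are independent, and each lies within $\rho$ of $b_\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-m/8}$.

Let $\widetilde b$ be the first estimate that lies within $2\rho$ of more than half of the estimates. If there is none, use the first estimate. When a majority is accurate, every accurate estimate qualifies, and every qualifying estimate lies within $2\rho$ of an accurate one. Hence $F=\{\|\widetilde b-b_\theta\|>3\rho\}$ has probability at most $e^{-m/8}$.

The estimate $\widetilde b$ is $\mathcal G_n$-measurable. By (N1), (2) and $\operatorname{diam}K\le1$,
$$\kappa\|\widetilde b-B_n\|^2\le r_n(\widetilde b)-r_n(B_n)\le\frac L2\big(9\rho^2+\mathbb P(F\mid\mathcal G_n)\big).$$
Markov's inequality gives $\mathbb P(F\mid\mathcal G_n)\le\rho^2$ outside an event of probability at most $\rho^{-2}e^{-m/8}$. Therefore
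$$\mathbb P\big\{\|B_n-b_\theta\|>(3+\sqrt{10L/\mu})\rho\big\}\le(1+\rho^{-2})e^{-m/8}\le Cn^{2/3}e^{-n^{1/3}/8}.$$
For large $n$ the radius is below $n^{-1/4}/4$. For large $N$ the sum of the right side over $n\ge N$ is at most $e^{-N^{1/4}}$. ∎

## Appendix C. Proofs of the threshold and timing consequences

*Proof of Corollary 3.* (a) Shorten the steps in the definition of $\gamma_k$ until their sum equals $D$. Subadditivity shows that their charge is at least $c(D)$, and a single step attains this value. Moreover $c(D)>0$, since $c(1)\le\lceil1/D\rceil c(D)$. Theorem 1 applies.

(b) Since $c(x)\le c(1)x$, (N3) gives $\mathcal P(c,G)\le\mathcal P(c,1)<\infty$. Also $\lambda_k=\tau_kc(1/\tau_k)$, so Theorem 1 gives the criterion. Lemma 8(a) and the use of equal steps give
$$D\lambda_{k+1}-c(1)\frac{\tau_k}{\tau_{k+1}}\le\gamma_k\le\tau_kc(D/\tau_k)\le D\lambda_k.$$
The differences $\lambda_k-\lambda_{k+1}$ telescope, so $\sum_k|\gamma_k-D\lambda_k|<\infty$. ∎

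*Proof of Corollary 4.* If $\mathcal E_T(A)\le M$, then $\mathcal E_t(A)\le M\sqrt t$ for all $t\le T$. Theorem 2(b) gives the lower bound. For the upper bound, apply Theorem 2(a) with $G\equiv1$ and allowance $M/2$. The total excess is at most $M/2+C\le M$ for large $M$. Since $\log^*(M/2)\ge\log^*M-1$, halving the allowance increases $W$ by at most $c(1)$. ∎

*Proof of Proposition 5.* In this model $g_n=1/[6(n+2)]$, and retaining $B_t$ at count $n\ge t$ has expected excess $g_t-g_n$. Suppose an epoch $[N,2N)$ with $N=2^j\ge2$ contains no checkpoint. Its second half then contributes excess at least
$$\frac N2\,(g_N-g_{3N/2})\ge\frac1{120}.$$
Thus only $o(J)$ of the first $J$ epochs lack a checkpoint.

Consider the data sequence with $Y_1=0$ and $Y_t=i\bmod2$ for $16^{i-1}<t\le16^i$, $i\ge1$. For $n$ in the epoch $S_i=[16^i/2,16^i)$,
$$|B_n-(i\bmod2)|\le\frac{16^{i-1}+1}{n+2}\le\frac14.$$
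Call $i\ge2$ *good* if both $S_{i-1}$ and $S_i$ contain checkpoints. The good indices have density one. Between the first checkpoints of these two epochs, the action moves at least $1/2$ in at most $16^i$ steps.

Every binary string of length $n$ has probability at least $2^{-n}/(n+1)\ge4^{-n}$. Hence, with probability at least $4^{-16^m}$,
$$V_{c,16^m}(A)\ge\sum_{i\le m,\ i\text{ good}}\Gamma(16^i,1/2).\tag{9}$$
For the linear charge the right side is $(1/2-o(1))m$. This proves (a).

For (b), put $u_i=16^ic(16^{-i})$, a nonincreasing sequence. Discarding steps shorter than $16^{-i-1}$ gives $\Gamma(16^i,1/2)\ge\frac7{16}u_{i+1}$. By (9), a hard budget forces $\sum_{i\text{ good}}u_{i+1}<\infty$. The $l$th good index is at most $2l$ for large $l$, so monotonicity gives $\sum_iu_i<\infty$. This is equivalent to $\int_0^1c(x)x^{-2}dx<\infty$.

Conversely, make every count a checkpoint. The excess is zero and $|B_n-B_{n-1}|\le1/(n+2)$. The lifetime charge is at most $\sum_{n\ge1}c(1/(n+2))\le\int_0^1c(x)x^{-2}dx$. ∎

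## Appendix D. Digit-revealing experiments

We prove Proposition 6. Let $K=[0,1]$ and $p\sim\mathrm{Unif}[0,1]$. Let $I_t$ be iid nonnegative integers, independent of everything else, with $\mathbb P(I_t\ge i)=4^{-i}$. In both models, observation $t$ includes $I_t$ and the first $I_t$ binary digits of $p$. Put $I_0^*=0$ and $I_n^*=\max_{t\le n}I_t$. At count $n$ the learner knows a dyadic interval of length $2^{-I_n^*}$ containing $p$.

### D.1 Without finite divergence

Include $Y_t\sim\mathrm{Bernoulli}(p)$ in the observation and use the loss $(w-Y_t)^2$. Assumptions 1 and 2 hold with $b_p=p$ and witness $2(w-Y_t)$.

For Assumption 3, choose $i$ with $16n\le4^i<64n$. The event $\{I_n^*\le i\}$ has probability at least $1/2$. Condition on this event. Parameters $p$ and $p+2^{-i-1}$ in the same level-$i$ dyadic subinterval of $[1/4,3/4]$ then reveal the same digits. Their Bernoulli samples have divergence at most $\frac{16}3n4^{-i-1}\le1/12$. By Le Cam's two-point inequality, the two mean-square errors of any estimator sum to at least a constant times $4^{-i}$. Integration over $p$ gives Assumption 3.

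Take the checkpoint set from (N4) for the linear charge and $G\equiv1$, and start at $B_0$. At a checkpoint $n\ge1$, while holding $B_s$, move to $B_n$ if and only if
$$I_n^*>I_s^*\qquad\text{or}\qquad2^{-I_n^*}\le n^{-1/4}.$$
Both actions lie in the interval known at count $s$, so the move has length at most $2^{-I_s^*}$. Moves with $I_n^*>I_s^*$ have distinct values of $I_s^*$, and their total length is at most $2$. Every other move has length at most $n^{-1/4}$. By (N4), the lifetime charge is bounded.

A refusal at $n$ requires $I_n^*<\frac14\log_2n$, which has probability at most $e^{-\sqrt n/4}$. For $n\ge16$ it affects at most $n$ predictions before the next checkpoint. Since $\sum_nne^{-\sqrt n/4}<\infty$, the total excess remains bounded. This proves (a).

### D.2 Without uniform integrability

Now observe only $I_t$ and the digits. Let $m_i$ be the midpoint of the level-$i$ dyadic interval containing $p$. Define $\chi_0=1$ and
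$$\chi_i(w)=\min\{1,(2-2^{i-2}|w-m_{i-1}|)_+\}\quad(i\ge1),$$
$$\psi_i(w)=(w-m_i)\big(\chi_i(w)-\chi_{i+1}(w)\big)\quad(i\ge0).$$
The function $\psi_i$ depends only on the first $i$ digits. Since $|m_{i-1}-p|\le2^{-i}$, we have $\chi_i(w)=1$ when $2^i|w-p|\le3$, and $\chi_i(w)=0$ when $2^i|w-p|\ge9$. Thus $\psi_i(w)\ne0$ requires $3/2<2^i|w-p|<9$. At most three of the $\psi_i(w)$ are nonzero, and $|\psi_i|\le10\cdot2^{-i}$.

Define the observable witness and the loss by
$$\xi_Z(w)=\sum_{i=0}^{I}4^i\psi_i(w),\qquad f_Z(w)=\int_0^w\xi_Z(u)\,du.$$
The preceding bounds give
$$\mathbb E_p\xi_Z(w)^2\le3\sum_i4^i\psi_i(w)^2\le900,\qquad|f_Z(w)|\le180(I+1).$$
The envelope is integrable. Fubini's theorem and summation by parts yield
$$R_p'(w)=\mathbb E_p\xi_Z(w)=\sum_{i\ge0}\psi_i(w)=w-m_0-\sum_{i\ge1}(m_i-m_{i-1})\chi_i(w).$$

The last series converges uniformly. Each of its terms has slope at most $1/8$ in absolute value, and at most two terms have nonzero slope at any point. Hence $R_p'$ is continuous, and away from $p$ it is piecewise linear with slopes in $[3/4,5/4]$. Also $R_p'(p)=0$, so $b_p=p$ is almost surely interior. This verifies Assumptions 1 and 2 apart from UI2. Assumption 3 follows from Section D.1, because removing $Y_t$ cannot decrease the expected posterior variance.

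The posterior is uniform on the known dyadic interval. The signs of $r_n'$ at the endpoints place $B_n$ in that interval. Thus $B_n$ changes only when $I_n^*$ increases, and then by at most $2^{-I_{n-1}^*}$. Each level is left at most once, so $V_{c,\infty}(B)\le\sum_{i\ge0}c(2^{-i})$. This proves (b). ∎
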